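# Factorization of Markov networks in possibility theory: bounds for Hisdal and default conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence relationships are used to store a possibility distribution on finite domains as the minimum of small marginals. We study how large these marginals must be when the independences are those of an arbitrary undirected graph with clique number $\omega$. For two definitions studied by de Campos and Huete, equality of Hisdal conditionals and equality of default conditionals, marginals on $\omega^3$ variables always suffice. Our main result is a lower bound for the same definitions: some binary distributions require marginals on $\Omega(\omega^2)$ variables, and $2^{\Omega(\omega^2)}$ stored entries. If the clique number is replaced by the size $d$ of the contexts that determine the conditionals of single variables, the worst-case number of variables is $\Theta(d^2)$. Finally, no bound in terms of $\omega$ exists for non-interactivity, isoordering, resemblance, or $\alpha_0$-equality with $\alpha_0>0$.

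## 1. Introduction

The practical value of independence is that it allows one large table to be replaced by several small ones. In probability theory, the Hammersley–Clifford theorem [9] states that a strictly positive distribution which is Markov for a graph factorizes over the cliques of that graph.

De Campos and Huete [5] studied five definitions of possibilistic independence, H1–H5. They showed that a distribution which splits recursively according to H2 is the minimum of the marginals at the leaves of a *possibilistic tree*. They also proved that H1, H4 and, under positivity, H3 satisfy Intersection, the axiom behind the construction of Markov networks. Fonck [6] had already proposed the symmetric version of H1 for this purpose. It is therefore natural to ask how far the storage result extends to arbitrary graphs.

Vejnarová [16] showed that factorization over cliques fails on the four-cycle, for the independence associated with any continuous t-norm. She listed the minimum t-norm, and a possibilistic Hammersley–Clifford theorem, as open problems. We know of no earlier bound on how far the necessary marginals can exceed the cliques under H1 or H3. We prove that the worst case is at least quadratic and at most cubic in the clique number.

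Our methods come from the complexity theory of Boolean functions. The closest results concern disjunctions of mutually exclusive terms of length $k$. Following Göös [7] and Balodis et al. [2], Pabbaraju [13] showed that one may need to inspect $\Omega(k^2)$ variables to certify that such a formula is false. This does not give our lower bound, because the length of the terms does not control the cliques that different terms form together. We strengthen that result: our variables are divided into $O(k)$ fixed classes, and each term uses at most one variable of each class.

Section 2 recalls the definitions of independence, and Section 3 introduces the measures of storage. Section 4 proves the upper bounds and Section 5 the lower bound. Section 6 treats H2, H5 and the three examples of H4 given in [5]. Section 7 discusses the remaining gap.

## 2. Possibility distributions and independence

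Let $X_i$, $i\in V$, be finitely many variables with finite domains. A possibility distribution $\pi$ maps their configurations into $[0,1]$ and attains the value 1. Marginals are obtained by maximization. We write $\pi(x_S)$ for the marginal on $S\subseteq V$, $\pi_i$ for the marginal of $X_i$, and $x_{-i}$ for $x_{V\setminus\{i\}}$.

Let $X,Y,Z$ be disjoint sets of variables, with values $x,y,z$. Hisdal conditioning [8] and default conditioning [5] are given by

$$
\pi_h(x\mid z)=\begin{cases}\pi(xz)&\text{if }\pi(xz)<\pi(z),\\ 1&\text{otherwise,}\end{cases}
$$

$$
\pi_{hc}(x\mid z)=\begin{cases}\pi(x)&\text{if }\pi_h(x'\mid z)\ge\pi(x')\text{ for all }x',\\ \pi_h(x\mid z)&\text{otherwise.}\end{cases}
$$

The five definitions of $I(X\mid Z\mid Y)$ in [5] require the following, for all values of the variables:

- **H1.** $\pi_h(x\mid yz)=\pi_h(x\mid z)$.
- **H2.** $\pi(xyz)=\pi(xz)\wedge\pi(yz)$ (non-interactivity).
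- **H3.** $\pi_{hc}(x\mid yz)=\pi_{hc}(x\mid z)$.
- **H4.** $\pi_h(\cdot\mid yz)\simeq\pi_h(\cdot\mid z)$.
- **H5.** The two sides of H2, as distributions, are related by $\simeq$.

Here $\simeq$ is an equivalence relation expressing similarity. Clearly H2 implies H5. Moreover, H1 implies H3, since the default conditional is determined by the Hisdal conditional and the marginal.

## 3. Markov networks: definitions and measures of storage

**Definition 1.** Fix one of the definitions of independence. An undirected graph $G$ on $V$ is a *pairwise map* of $\pi$ if $I(X_i\mid X_{V\setminus\{i,j\}}\mid X_j)$ holds for every ordered pair of distinct non-adjacent vertices. It is a *global map* if $I(X\mid Z\mid Y)$ holds whenever $Z$ separates $X$ from $Y$. The size of the largest clique is denoted by $\omega(G)$.

Every global map is a pairwise map. We use pairwise maps in the upper bound and global maps in the lower bounds.

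The distinction between H1 and H3 matters. If H1 holds in both directions between two variables, one of them has a vacuous marginal [5, Proposition 4]. In contrast, every distribution of the form $\min_i\pi_i(x_i)$ has the empty graph as a global H3 map.

**Definition 2.** The *order* $w(\pi)$ is the least $k$ such that
$$\pi(x)=\min_{|S|\le k}\pi(x_S)\quad\text{for all }x.$$

Using factors other than marginals does not help. If $\pi(x)=\min_j\varphi_j(x_{S_j})$, then $\pi(x)\le\pi(x_{S_j})\le\varphi_j(x_{S_j})$, so some $S_j$ has at least $w(\pi)$ elements. In particular, every possibilistic tree for $\pi$ has a leaf with at least $w(\pi)$ variables.

A large table might still be sparse, so we also count individual entries.

**Definition 3.** The *size* $s(\pi)$ is the least length of a list of entries $(S,a_S,\beta)$, with $S\subseteq V$, such that every $\pi(x)$ is the least $\beta$ among the entries with $a_S=x_S$. The value is taken to be 1 if no entry matches.

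The last definition expresses context-specific independence, in the sense of Boutilier et al. [4].

**Definition 4.** A set $B\subseteq V\setminus\{u\}$ *shields* $u$ at the configuration $y$ if $\pi_{hc}(\cdot\mid z_{-u})=\pi_{hc}(\cdot\mid y_{-u})$ whenever $z_B=y_B$. The distribution is *$d$-local* if every variable has a shield of at most $d$ elements at every configuration.

The same condition with $\pi_h$ in place of $\pi_{hc}$ implies this one. If $I(X_u\mid X_B\mid X_{V\setminus(B\cup\{u\})})$ holds under H1 or H3, then $B$ shields $u$ at every configuration.

## 4. Upper bounds for the equality operator and default conditioning

Everything in this section follows from one property of default conditioning. No positivity is assumed.

**Proposition 1.** *Suppose that $\pi_{hc}(\cdot\mid y_{-u})=\pi_{hc}(\cdot\mid z_{-u})$. Let $a,b$ be values of $X_u$ and put $\beta=\pi(a,y_{-u})$. If $\beta<\pi(b,y_{-u})$ and $\beta<\pi_u(a)$, then*
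$$\pi(a,z_{-u})=\beta<\pi(b,z_{-u}).$$

**Proof.** We have $\pi_h(a\mid y_{-u})=\beta<\pi_u(a)$. Hence the common default conditional equals $\pi_h(\cdot\mid y_{-u})$. It differs from $\pi_u$, so it also equals $\pi_h(\cdot\mid z_{-u})$.

Since $\beta<1$, it follows that $\pi(a,z_{-u})=\beta<\pi(z_{-u})$. Finally, $\pi(b,z_{-u})$ equals either $\pi(z_{-u})$ or $\pi_h(b\mid z_{-u})=\pi_h(b\mid y_{-u})\ge\pi(b,y_{-u})$. Both exceed $\beta$. $\square$

To bound the order, we fix a configuration $x$, put $\alpha=\pi(x)$, and look for a small set $S$ with $\pi(x_S)=\alpha$. A singleton suffices unless

$$\pi_i(x_i)>\alpha\quad\text{for all }i\in V. \tag{1}$$

We therefore assume (1) for the rest of the section.

A *repair* is a set $P$ that is minimal under inclusion with the following property: some $y$ with $\pi(y)>\alpha$ agrees with $x$ outside $P$. We call such a $y$ a *witness* for $P$. Repairs are non-empty. By minimality, resetting one or more coordinates of $y$ in $P$ to their values in $x$ gives possibility at most $\alpha$.

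Since $\pi(x_S)>\alpha$ exactly when $V\setminus S$ contains a repair, we have

$$\pi(x_S)=\alpha\iff S\text{ meets every repair.} \tag{2}$$

As in Nisan's argument for Boolean functions [11], the union of a maximal family of disjoint repairs is such a set.

### 4.1. The clique number

We use the following result of Nisan and Szegedy [12]. If $h:\{0,1\}^m\to\{0,1\}$ is a real polynomial of degree at most $D$, vanishes at the origin, and equals 1 at every unit vector, then $m\le2D^2$. As Tal observed [14], applying this to the $t$-fold composition of $h$ gives $m^t\le2D^{2t}$ for all $t$. Thus

$$m\le D^2. \tag{3}$$

**Proposition 2.** *If $G$ is a pairwise map of $\pi$ under H1 or H3, then $w(\pi)\le\omega(G)^3$.*

**Proof.** It suffices to consider H3. Put $\omega=\omega(G)$, and let $f$ be the indicator function of $\{\pi>\alpha\}$. Call a value of a variable *admissible* if its marginal possibility exceeds $\alpha$. All coordinates of $x$, and of every witness, are admissible.

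Take non-adjacent vertices $i,j$ and fix all the other variables. For admissible values $a,b$ of $X_i$ and $c,c'$ of $X_j$, we claim that

$$f(b,c)-f(a,c)=f(b,c')-f(a,c'). \tag{4}$$

If both sides vanish there is nothing to prove. Otherwise, after renaming, $\pi(a,c)\le\alpha<\pi(b,c)$. The default conditional of $X_i$ does not depend on $X_j$, so Proposition 1 gives $\pi(a,c')=\pi(a,c)\le\alpha$. If we also had $\pi(b,c')\le\alpha$, then Proposition 1 applied to $X_j$ would give $\pi(a,c')=\pi(b,c')<\pi(a,c)$, a contradiction. Both sides of (4) therefore equal 1.

Every repair is a clique. Indeed, resetting either or both of two of its coordinates in a witness changes $f$ from 1 to 0, which (4) excludes for non-adjacent vertices.

Let $P_1,\dots,P_m$ be a maximal family of disjoint repairs, with union $U$, and fix a witness for each. Then $|U|\le m\omega$. For $t\in\{0,1\}^U$, modify $x$ by giving each $i\in P_l$ with $t_i=1$ its value in the witness for $P_l$. Let $g(t)$ be the value of $f$ at the resulting configuration.

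By (4), the mixed difference of $g$ in any two non-adjacent coordinates vanishes identically. Hence no monomial of its multilinear expansion contains both coordinates, and $g$ has degree at most $\omega$.

Now identify all the arguments of $g$ within each $P_l$. The resulting function of $m$ bits has degree at most $\omega$, vanishes at the origin, and equals 1 at every unit vector. By (3), $m\le\omega^2$. Thus $|U|\le\omega^3$, and (2) completes the proof. $\square$

### 4.2. The size of the shields

**Proposition 3.** *Let $P,P'$ be repairs with witnesses $y,y'$, and let $u\in P$, $v\in P'$. Suppose that $B$ shields $u$ at $y$ and $B'$ shields $v$ at $y'$. Then $B\cup\{u\}$ meets $P'$, or $B'\cup\{v\}$ meets $P$.*

**Proof.** Put $A=B\cup\{u\}$ and $A'=B'\cup\{v\}$, and suppose that $A\cap P'=A'\cap P=\emptyset$. Both witnesses then equal $x$ on $A\cap A'$. Hence some configuration agrees with $y$ on $A$ and with $y'$ on $A'$.

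Put $\beta=\pi(x_u,y_{-u})$ and $\beta'=\pi(x_v,y'_{-v})$. Both are at most $\alpha$, and by symmetry we may assume $\beta\le\beta'$. Obtain $z$ from the configuration above by resetting coordinate $u$ to $x_u$.

Since $z_B=y_B$, Proposition 1 and (1) give $\pi(z)=\beta$. Since $u\notin A'$, the configuration $z$ still agrees with $y'$ on $A'$. Proposition 1 for $v$ then gives $\pi(z)>\beta'$, a contradiction. $\square$

We obtain two bounds. The count in the second is of the kind used for mutually exclusive terms [7,17].

**Proposition 4.**

1. *If each variable $u$ has a single set $B_u$, with $|B_u|\le d$, that shields it at every configuration, then $w(\pi)\le2d+1$.*
2. *If $\pi$ is $d$-local, then $w(\pi)\le(d+1)(d+2)/2$.*

**Proof.** 1. Let $S$ be a smallest set meeting every repair, and put $A_u=B_u\cup\{u\}$. For $u\in S$, define
$$W_u=\{v\in S: A_u\text{ meets every repair containing }v\}.$$
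The set $(S\setminus W_u)\cup A_u$ meets every repair, so $|W_u|\le d+1$.

Clearly $u\in W_u$. For distinct $u,v\in S$, Proposition 3 gives $v\in W_u$ or $u\in W_v$. Therefore $|S|+\binom{|S|}{2}\le|S|(d+1)$, that is, $|S|\le2d+1$.

2\. Let $P_1,\dots,P_m$ be a maximal family of disjoint repairs. Given a witness $y$ for $P_l$, choose $u\in P_l$ to maximize $\beta_u=\pi(x_u,y_{-u})$. Let $A_l$ consist of $u$ and a shield for $u$ at $y$ of size at most $d$.

We have $P_l\subseteq A_l$. Otherwise, resetting a coordinate $v\in P_l\setminus A_l$ leaves $y_{A_l}$ unchanged, and Proposition 1 gives $\beta_v>\beta_u$.

Thus $A_l$ meets at most $d+1-|P_l|$ other members of the family. Proposition 3 yields $\binom m2\le\sum_l(d+1-|P_l|)$. Consequently,
$$\sum_l|P_l|\le\sum_{j=0}^{m-1}(d+1-j)\le\frac{(d+1)(d+2)}2,$$
and (2) applies. $\square$

The first bound is optimal within a factor of two: a distribution on $d+1$ binary variables that equals 1 at all but one configuration has order $d+1$.

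## 5. The lower bound

We begin with a way of producing global maps.

**Proposition 5.** *Partition a set of binary variables into classes, and let $G$ join every two variables in different classes. Let $f$ be a non-zero $\{0,1\}$-valued function that is affine, over the reals, in the variables of each class when the other classes are fixed. For $0\le\varepsilon<1$, put $\pi=\varepsilon+(1-\varepsilon)f$. Then $G$ is a global H1 map of $\pi$.*

**Proof.** Suppose that $Z$ separates the non-empty sets $X$ and $Y$. No edge joins $X$ to $Y$, so both lie in a single class. Every vertex outside this class is adjacent to both sets, and therefore belongs to $Z$.

For a fixed value $z$ of $Z$, the function $f$ is thus affine in the remaining variables. Each non-zero coefficient is $\pm1$. There is at most one such coefficient, because the values of $f$ differ by at most 1. Hence, for this $z$, the marginal $\pi(xyz)$ does not depend on $x$ or does not depend on $y$.

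In the first case, $\pi_h(x\mid yz)=1=\pi_h(x\mid z)$. In the second, $\pi(xyz)=\pi(xz)$ and $\pi(yz)=\pi(z)$, so the conditionals again coincide. $\square$

**Example 1.** For four variables with values $\pm1$, let
$$f=\tfrac12+\tfrac14(x_1x_2+x_2x_3+x_3x_4-x_1x_4).$$
This is the indicator of the eight monotone strings. It is the example of Moussouris [10], which also appears in [16] and, as a Boolean function, in [1]. By Proposition 5, the four-cycle is a global H1 map of $\pi=f$. All its two-variable marginals are vacuous, so its order exceeds the clique number.

To obtain a quadratic gap, we first construct many mutually exclusive events and then distribute their variables among few classes.

### 5.1. A tournament

The following construction is a deterministic variant of Pabbaraju's device of comparing first occurrences [13].

Fix $k\ge2$ and put $L=4k$. There are $k$ players. Each pair $p=\{i,j\}$, with $i<j$, plays a *match* consisting of the games $(p,1),\dots,(p,L)$. Player $i$ owns the odd games and player $j$ the even games. Each game has outcome 0 or 1. The match is won by the owner of the first game with outcome 1, if there is one.

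A *record* of player $i$ chooses, in each match $p\ni i$, a *final game* $(p,t_p)$ owned by $i$, subject to
$$\sum_{p\ni i}t_p\le L.$$
The *games of the record* are the games $(p,t)$ with $p\ni i$ and $t\le t_p$. The record is *attained* if its final games have outcome 1 and its other games have outcome 0.

**Proposition 6.**

1. *At most one record is attained, whatever the outcomes.*
2. *For every set $F$ of at most $k^2$ games, some record has no final game in $F$.*

**Proof.** 1. Two players cannot both win the match between them. For a given player, the outcomes determine every $t_p$.

2\. Some player $i$ owns at most $k$ games of $F$. Let $n_p$ of these lie in match $p$. Among the first $n_p+1$ games of $p$ owned by $i$, choose one outside $F$. Its index satisfies $t_p\le2(n_p+1)\le L$. Summing over the matches of $i$ gives $\sum_pt_p\le2k+2(k-1)\le L$. $\square$

### 5.2. Colouring the games

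We now give each game five *copies*, so that any three copies determine their majority. The use of majorities of randomly placed copies to avoid collisions comes from Upfal and Wigderson [15]. Here a constant number of copies is enough, because records have few distinct subsets of each size.

**Proposition 7.** *The copies can be coloured with $r=800k$ colours so that the following holds. For every record, one can select three copies of each of its games in such a way that all the selected copies have different colours.*

**Proof.** Call a non-empty set of games *relevant* if it is contained in the games of some record. It suffices to find a colouring in which the copies of every relevant set $U$ carry at least $3|U|$ colours. Hall's theorem, with each game of a record taken three times, then gives the selection.

We first count the relevant sets of size $q$, where $1\le q\le L$. Choose the player, and list the games by match and then by index. There are $\binom{k-2+q}{q}\le\binom{2L}{q}$ choices for the sequence of matches. Within each match, record the first index and the successive differences between indices. This gives $q$ positive integers with sum at most $L$, for which there are $\binom Lq$ choices. Using $\binom Nq\le(eN/q)^q$, the number of relevant sets is at most
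$$k\binom{2L}{q}\binom Lq\le k\left(\frac{15L^2}{q^2}\right)^q.$$

Colour the copies independently and uniformly at random. Reveal the colours of the $5q$ copies of a relevant set one at a time. If fewer than $3q$ colours appear, at least $2q+1$ copies repeat an earlier colour. Each copy does so with conditional probability at most $5q/r$. The set therefore fails with probability at most $2^{5q}(5q/r)^{2q+1}$.

Since $r=200L$, the probability that some relevant set fails is at most
$$
\frac{5k}{r}\sum_{q\ge1}q\left(\frac{12000L^2}{r^2}\right)^q
=\frac1{160}\sum_{q\ge1}q\,(0.3)^q<1.\qquad\square
$$

### 5.3. The distribution

We can now prove the main result. For the bound on size we use the substitution of parities, a standard device in proof complexity (see [3]).

**Proposition 8.** *For every $k\ge2$ and $0\le\varepsilon<1$, there is a distribution $\pi$ on fewer than $20k^3$ binary variables, with values in $\{\varepsilon,1\}$, such that:*

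1. *$\pi$ has a global map under H1, and hence under H3, with clique number at most $1600k$.*
2. *$\pi$ is $160k$-local, even if Hisdal conditioning is used in Definition 4.*
3. *Some configuration $x$ has $\pi(x)=\varepsilon$ but $\pi(x_S)=1$ whenever $|S|\le2k^2$. In particular, $w(\pi)>2k^2$.*
4. *$s(\pi)>2^{k^2}$.*

**Proof.** Fix a colouring, and a selection for each record, as in Proposition 7. Represent each copy by two binary variables, and define its *value* as their sum modulo 2. There are $10L\binom k2<20k^3$ variables. The outcome of a game is the majority value of its five copies.

For a record $\rho$, let $T_\rho$ be the indicator of the following event: the selected copies of its final games have value 1, and the selected copies of its other games have value 0. If $T_\rho=1$, then $\rho$ is attained. By Proposition 6, the function
$$f=\sum_\rho T_\rho$$
takes only the values 0 and 1, and it is not identically zero. Put $\pi=\varepsilon+(1-\varepsilon)f$.

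*Property 1.* For each colour, form one class from the first variables of its copies and another from their second variables. There are at most $1600k$ classes. Each $T_\rho$ depends on at most one variable of each class, so $f$ is affine in each class. Proposition 5 applies.

*Property 2.* Let $f_i$ be the sum of $T_\rho$ over the records of player $i$. To evaluate it, go through the matches of $i$, reading the games of each in order until the first outcome 1. Stop if more than $L$ games would be needed in total.

If a record of $i$ is attained, this procedure reads exactly its games, and so determines its term. Otherwise $f_i=0$. Thus $f_i$ is evaluated by reading at most $10L$ variables.

A variable $u$ in the match $\{i,j\}$ occurs only in $f_i$ and $f_j$. Given $y$, evaluate both functions at $(0,y_{-u})$ and at $(1,y_{-u})$. Let $B$ be the set of variables read, excluding $u$. Then $|B|\le40L=160k$, and the difference
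$$f(1,z_{-u})-f(0,z_{-u})$$
is the same for all $z$ with $z_B=y_B$. According as this difference is $0$, $1$ or $-1$, the conditional $\pi_h(\cdot\mid z_{-u})$ is $(1,1)$, $(\varepsilon,1)$ or $(1,\varepsilon)$. Hence $B$ is a shield.

*Property 3.* Call a configuration *null* if every copy has value 0. A null configuration $x$ attains no record, so $\pi(x)=\varepsilon$.

Suppose that $S$ contains both variables of at most $k^2$ copies, and let $F$ be the set of games of those copies. By Proposition 6, some record $\rho$ has no final game in $F$. In each selected copy of a final game of $\rho$, flip one variable outside $S$. The new configuration agrees with $x$ on $S$ and satisfies $T_\rho=1$. Hence $\pi(x_S)=1$. This applies to every $S$ with $|S|\le2k^2$.

*Property 4.* In a list representing $\pi$, each null configuration $x$ matches an entry $(S,x_S,\varepsilon)$. This entry forces $\pi(x_S)\le\varepsilon$. By the preceding argument, $S$ contains both variables of more than $k^2$ copies.

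In a uniformly chosen null configuration, the copies are independently equal to $00$ or $11$. Such an entry therefore matches a fraction less than $2^{-k^2}$ of the null configurations. More than $2^{k^2}$ entries are needed. $\square$

Propositions 2, 4 and 8 give the following.

**Corollary 1.**

1. *Let $\omega\ge3200$. Under H1 or H3, for pairwise or global maps of clique number at most $\omega$, the largest possible order lies between $2\lfloor\omega/1600\rfloor^2$ and $\omega^3$.*
2. *Let $d\ge320$. The largest order of a $d$-local distribution lies between $2\lfloor d/160\rfloor^2$ and $(d+1)(d+2)/2$. It is therefore $\Theta(d^2)$.*

In Proposition 8, the tables on all the cliques together have only $2^{O(k\log k)}$ entries. Thus, under H1 or H3, the size $s(\pi)$ is not bounded by any polynomial in the storage that suffices for a strictly positive probability distribution with the same graph.

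## 6. The inclusion and similarity operators

De Campos and Huete give three examples of similarity for H4:

- *Isoordering:* the two distributions order the values in the same way.
- *Resemblance:* for a fixed partition of $[0,1]$ into intervals of positive length, the two distributions lie in the same interval at every point.
- *$\alpha_0$-equality:* the two distributions have the same $\alpha$-cuts for all $\alpha\ge\alpha_0$.

We assume $\alpha_0>0$, since $\alpha_0=0$ gives H1. All three satisfy Intersection [5], but this is not enough to bound the order.

**Proposition 9.** *Consider H2, H5, or H4 with one of these three similarities. For every $m\ge2$, there is a distribution on $2m$ binary variables such that:*

1. *The complete bipartite graph $K_{m,m}$ is a global map.*
2. *Each variable is independent of all the remaining ones given one other variable.*
3. *The order is at least $m$.*

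**Proof.** Write a configuration as $(a,b)$ with $a,b\in\{0,1\}^m$, and call $a_i$ and $b_i$ *partners*. Let $\delta$ be the number of indices at which partners disagree. Define
$$
\pi(a,b)=\begin{cases}1&\text{if }a=b\text{ and }\sum_ia_i\text{ is even},\\ \lambda_\delta&\text{otherwise,}\end{cases}
$$
where the numbers $\lambda_\delta<1$ are chosen below.

A set of fewer than $m$ variables misses some pair of partners. If $a=b$ has odd sum, flipping that pair raises the possibility to 1. This proves the third assertion.

For the first assertion, recall that if $Z$ separates non-empty sets $X$ and $Y$ in $K_{m,m}$, then they lie on one side and $Z$ contains the other side.

*(a) H2 and H5.* Take every $\lambda_\delta=0$. In both kinds of statement, $Z$ contains the partners of $X$. Given $z$, let $x^*$ be the value that agrees with these partners. For $x\ne x^*$, both sides of H2 vanish. For $x=x^*$, we have $\pi(xyz)=\pi(yz)\le\pi(xz)$. Thus H2 holds, and so does H5.

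*(b) H4.* Let $\theta$ be 1 for isoordering, the upper endpoint of the lowest interval for resemblance, and $\alpha_0$ for $\alpha_0$-equality. Choose $\theta>\lambda_0>\dots>\lambda_m>0$.

For a separation, the marginals $\pi(xyz)$ and $\pi(xz)$ are attained by making every unspecified variable agree with its partner. For fixed $y,z$, both are therefore strictly decreasing functions of the Hamming distance between $x$ and $x^*$. Hence $\pi_h(\cdot\mid yz)$ and $\pi_h(\cdot\mid z)$ induce the same ordering, equal 1 at $x^*$, and are below $\theta$ elsewhere. They are similar in the required sense.

Finally, making a single variable agree with its partner strictly increases $\pi$, whatever the other values are. Its conditional, given either its partner or all the other variables, is therefore 1 at the partner's value and below $\theta$ at the other value. This proves the second assertion. $\square$

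The next table collects the bounds on the largest possible order.

| Definition | Map with clique number $\omega$ | Each variable independent of the rest given at most $d$ others |
|---|---|---|
| H1, H3 | at least $\Omega(\omega^2)$, at most $\omega^3$ | between $d+1$ and $2d+1$ |
| H2, H5 | unbounded for $\omega=2$ | unbounded for $d=1$ |
| H4, the three similarities above | unbounded for $\omega=2$ | unbounded for $d=1$ |

## 7. Concluding remarks

Under H1 and H3, storage by marginals extends from possibilistic trees to arbitrary Markov networks. The marginals need not be arranged in a tree, and the bound on their dimension depends only on the clique number. That bound cannot be made subquadratic, even for strictly positive binary distributions with two possibility degrees. The lower bounds concern representations by the minimum operator on the original variables, and do not cover auxiliary variables or other combination rules.

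The exponent 2 is exact for $d$-local distributions. For the clique number we have not closed the gap between the exponents 2 and 3. For binary variables, the least set in (2) is a smallest certificate for a Boolean function of degree at most $\omega$, namely the restriction of $f$ to admissible values in the proof of Proposition 2. A superquadratic binary example would therefore improve the separation between certificate complexity and degree in [13], which is the best known to us.
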